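\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\defn}{\triangleq}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\rbf}{\mathbf{r}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\gam}{{\bm\gamma}}
\newcommand{\gambar}{\overline{\bm\gamma}}
\newcommand{\taubf}{{\bm\tau}}
\newcommand{\mubf}{{\bm\mu}}
\newcommand{\nubf}{{\bm\nu}}
\newcommand{\etabf}{{\bm\eta}}
\newcommand{\bhat}{\widehat{b}}
\newcommand{\thetabar}{\overline{\theta}}
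\newcommand{\Vc}{\mathcal{V}}

\title{A Short Convergence Proof for ADMM-GAMP\\ via Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ADMM-GAMP is a double-loop method of Rangan, Fletcher, Schniter and Kamilov for inference in generalized linear models. It minimizes a large-system-limit Bethe free energy (LSL-BFE). Their main result is that, for smooth and strongly convex penalties, the inner loop converges linearly and the damped outer loop decreases the LSL-BFE. This paper gives a short, self-contained proof. The inner loop is the average of the identity and a contraction, and the outer loop is handled by comparing two consecutive minimizers through a relative entropy identity. The same identity shows that the limit is the unique global minimum, where only a local minimum had been claimed. The algorithm needs positive weights, and the original proof that they stay positive has a gap. We show that the iteration can break down however small its step size, and that inserting one maximum prevents this for every initialization.
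\end{abstract}

\section{Introduction}

Suppose that a vector $\xbf\in\R^n$ with independent components is measured through a matrix $\Abf\in\R^{m\times n}$ and a componentwise noisy channel. In this generalized linear model, the posterior density is
\[
 p_{\xbf|\ybf}(\xbf|\ybf)\propto
 \exp\Big[-\sum_{j=1}^n f_{x_j}(x_j)-\sum_{i=1}^m f_{z_i}(z_i)\Big],
 \qquad \zbf=\Abf\xbf,
\]
and the task is to approximate its marginals. Generalized approximate message passing (GAMP) \cite{gamp} does so cheaply, but it need not converge when $\Abf$ is far from i.i.d.\ \cite{diverge}. Its fixed points are stationary points of the large-system-limit Bethe free energy (LSL-BFE) \cite{fixed,krzakala}.

Rangan, Fletcher, Schniter and Kamilov \cite{RFSK} proposed to minimize this energy directly. Their method, ADMM-GAMP, has an outer loop that linearizes part of the energy, in the manner of \cite{cccp}, and an inner loop that solves the linearized problem by the alternating direction method of multipliers (ADMM). Their main result concerns smooth, strongly convex penalties and has two parts: the inner loop converges linearly \cite[Thm.~4]{RFSK}, and the outer loop, if sufficiently damped, never increases the LSL-BFE \cite[Thm.~5]{RFSK}. Later work has studied related algorithms \cite{gec,slock}, but we know of no other proof of the outer-loop result.

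The purpose of this paper is to prove both parts more simply. They are Theorems~\ref{thm:inner} and~\ref{thm:descent} below, and their entire proof is in Appendices~\ref{app:inner}--\ref{app:descent}. The main step expresses the suboptimality of any belief in the linearized problem exactly, in terms of relative entropy. Descent then follows by comparing function values, with no differentiation in a space of densities.

Descent alone does not give the convergence to a local minimum that is announced in \cite{RFSK}. Theorem~\ref{thm:global} supplies this step and shows that the minimum is global and unique.

One point in \cite{RFSK} needs correction. ADMM-GAMP is defined only while its weights are positive, and Theorem~\ref{thm:descent} applies for as long as they are. The proof in \cite{RFSK} also asserts that they remain positive. This is false for general initializations, and the next belief can even fail to exist (Proposition~\ref{prop:example}). Theorem~\ref{thm:safe} shows that it is true for initializations of low energy, and for all initializations after a one-line change to the algorithm.

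\section{Bethe Free Energy Minimization and ADMM-GAMP}

\subsection{The LSL-BFE}

We stack the components of $\xbf$ and $\zbf$ and index them by $\ell=1,\dots,N$, where $N=n+m$. Subscripts $x$ and $z$ select the two blocks. The symbols ``$.$'' and ``$./$'', and inequalities between vectors, are componentwise.

A \emph{belief} is a product density $b=\prod_\ell b_\ell$ on $\R^N$ with finite entropy and second moments. Its vectors of means and variances are $\mubf$ and $\taubf$, and these carry the same superscripts and accents as $b$. A belief is \emph{feasible} if
\[
 \mubf\in\Vc\defn\{(\vbf;\Abf\vbf):\vbf\in\R^n\}.
\]
Up to an additive constant, the LSL-BFE of a feasible belief is
\begin{equation}\label{eq:J}
 J(b)\defn F(b)+H(\taubf),\qquad
 F(b)\defn\sum_\ell\int b_\ell\,(\ln b_\ell+f_\ell),\qquad
 H(\taubf)\defn\frac12\sum_{i=1}^m(\rho_i+\ln\nu_i),
\end{equation}
where $S_{ij}\defn A_{ij}^2$, $\nubf\defn\Sbf\taubf_x$ and $\rho_i\defn\tau_{z_i}/\nu_i$. The vector $\gambar(\taubf)\defn2\nabla H(\taubf)$ has components
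\begin{equation}\label{eq:grad}
 \overline\gamma_{x_j}=\sum_i S_{ij}\frac{1-\rho_i}{\nu_i},\qquad
 \overline\gamma_{z_i}=\frac1{\nu_i}.
\end{equation}

\subsection{The Outer Loop}

For a vector of weights $\gam$, the linearized energy is
\[
 L_\gam(b)\defn F(b)+\tfrac12\gam\tran\taubf .
\]
Given $\gam^0>0$ and damping parameters $\theta^k\in(0,1]$, the outer loop \cite[Alg.~2]{RFSK} is
\begin{equation}\label{eq:outer}
 b^k=\mathop{\mathrm{arg\,min}}_{b\text{ feasible}}L_{\gam^k}(b),\qquad
 \gam^{k+1}=(1-\theta^k)\gam^k+\theta^k\,\gambar(\taubf^k).
\end{equation}
In the notation of \cite{RFSK}, our $\gam$ is the vector of inverse variances $(\mathbf 1./\taubf_r;\mathbf 1./\taubf_p)$, and $\nubf$ is $\overline\taubf_p$. As in that paper, the analysis of the outer loop takes each minimization to be exact.

\subsection{The Inner Loop}

Fix $\gam>0$. Let $\Pbf$ be the orthogonal projection onto $\Vc$ for the norm $\|\rbf\|_\gam^2\defn\sum_\ell\gamma_\ell r_\ell^2$. Given a componentwise estimation function $g$, the inner loop \cite[Alg.~3]{RFSK} is
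\begin{subequations}\label{eq:inner}
\begin{align}
 \rbf^t&=\wbf^t-\ubf^t./\gam, \label{eq:r}\\
 \mubf^{t+1}&=g(\rbf^t),\\
 \ubf^{t+1}&=\ubf^t+\gam.(\mubf^{t+1}-\wbf^t), \label{eq:u}\\
 \wbf^{t+1}&=\Pbf(\mubf^{t+1}+\ubf^{t+1}./\gam). \label{eq:w}
\end{align}
\end{subequations}
Here $\ubf$ stacks the two dual vectors, $\wbf=(\vbf;\Abf\vbf)$, and \eqref{eq:w} is the least-squares step. The minimum mean squared error (MMSE) choice takes $g_\ell(r_\ell)$ to be the mean of
\begin{equation}\label{eq:belief}
 b_\ell(x)\propto\exp\big[-f_\ell(x)-\tfrac12\gamma_\ell(x-r_\ell)^2\big].
\end{equation}

\section{Convergence Analysis for Strongly Convex Penalties}

\subsection{Inner Loop Convergence}

The first result is \cite[Thm.~4]{RFSK}, for general estimation functions and with the same rate.

\begin{theorem}\label{thm:inner}
Let $\gam>0$, and suppose that $\epsilon\le g_\ell'\le1-\epsilon$ for all $\ell$ and some $\epsilon\in(0,\frac12]$. Then \eqref{eq:inner} has a unique fixed point, and it converges to that point from any initialization with error $O((1-\epsilon)^t)$.
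\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:inner}. \end{IEEEproof}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{as:convex}
The penalties are twice continuously differentiable, with $0<\alpha\le f_\ell''\le\beta<\infty$. No row or column of $\Abf$ is zero.
\end{assumption}

The condition on the penalties is that of \cite{RFSK}. The condition on $\Abf$ is weaker, since \cite[Thm.~5]{RFSK} requires every entry to be nonzero.

We use two classical facts about scalar densities. The second follows from Talagrand's transport inequality \cite{talagrand,cordero}. We write $D(\cdot\|\cdot)$ for relative entropy.

\begin{lemma}\label{lem:scalar}
Let $p\propto e^{-V}$ be a density on $\R$ with $0<\kappa\le V''\le\kappa'$, mean $\mu_0$ and variance $\tau_0$.

(a) We have $1/\kappa'\le\tau_0\le1/\kappa$.

(b) Every density $b$ with mean $\mu$ and variance $\tau$ satisfies
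\[
 D(b\|p)\ge\frac\kappa2\big[(\mu-\mu_0)^2+(\sqrt\tau-\sqrt{\tau_0})^2\big].
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:lemmas}. \end{IEEEproof}

The functional $L_\gam$ need not be convex, because variance is concave in the density. The next lemma takes the place of convexity.

\begin{lemma}\label{lem:gap}
For every $\gam>0$, Theorem~\ref{thm:inner} applies to the MMSE estimation functions. The belief $\bhat$ given by \eqref{eq:belief} at the fixed point is feasible, and
\begin{equation}\label{eq:var}
 \frac1{\beta+\gamma_\ell}\le\widehat\tau_\ell\le\frac1{\alpha+\gamma_\ell}.
\end{equation}
For every feasible $b$,
\begin{align}
 L_\gam(b)-L_\gam(\bhat)
 &=\sum_\ell\Big[D(b_\ell\|\bhat_\ell)-\frac{\gamma_\ell}2(\mu_\ell-\widehat\mu_\ell)^2\Big]
 \label{eq:identity}\\
 &\ge\sum_\ell\frac{\alpha}{\alpha+\gamma_\ell}D(b_\ell\|\bhat_\ell)
 \ \ge\ \frac\alpha2\sum_\ell\big(\sqrt{\tau_\ell}-\sqrt{\widehat\tau_\ell}\big)^2 .
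 \label{eq:gap}
\end{align}
In particular, $\bhat$ is the unique feasible minimizer of $L_\gam$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:lemmas}. \end{IEEEproof}

\subsection{Outer Loop Convergence: Descent}

The next result is \cite[Thm.~5]{RFSK}, with the positivity of the weights made explicit.

\begin{theorem}\label{thm:descent}
For every $J_0\in\R$ there is a $\thetabar\in(0,\frac12]$ with the following property. If $J(b^0)\le J_0$ and all $\theta^k\le\thetabar$, then
\[
 J(b^{k+1})\le J(b^k)
\]
for as long as ADMM-GAMP is defined, that is, whenever $\gam^0,\dots,\gam^{k+1}>0$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:descent}. \end{IEEEproof}

The reason is that $L_\gam$ is affine in $\gam$. By \eqref{eq:gap}, a step of size $\theta$ therefore gains at least a constant times $\|\taubf^{k+1}-\taubf^k\|^2/\theta$. The error in linearizing $H$ is at most a constant times $\|\taubf^{k+1}-\taubf^k\|^2$.

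\subsection{Outer Loop Convergence: The Global Minimum}

To identify the limit, we keep a term that is discarded in the proof of Lemma~\ref{lem:scalar}(b). Let $\psi(s)\defn s-1-\ln s$, which is convex and nonnegative.

\begin{lemma}\label{lem:sharp}
In the setting of Lemma~\ref{lem:scalar},
\[
 D(b\|p)\ge\frac\kappa2\big[(\mu-\mu_0)^2+\tau_0\,\psi(\tau/\tau_0)\big].
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:global}. \end{IEEEproof}

We call $(b^*,\gam^*)$ a \emph{fixed point} of \eqref{eq:outer} if $\gam^*=\gambar(\taubf^*)>0$ and $b^*$ is the feasible minimizer of $L_{\gam^*}$.

\begin{theorem}\label{thm:global}
(a) At any fixed point, $b^*$ is the unique global minimizer of the LSL-BFE. More precisely, every feasible $b$ satisfies
\begin{equation}\label{eq:global}
 J(b)-J(b^*)\ge\sum_\ell\frac{\alpha}{\alpha+\gamma_\ell^*}D(b_\ell\|b_\ell^*).
\end{equation}

(b) In Theorem~\ref{thm:descent}, suppose that the weights stay positive and $\sum_k\theta^k=\infty$. Then a fixed point exists and $D(b^k\|b^*)\to0$. The means and variances of $b^k$ converge to those of $b^*$.
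\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:global}. \end{IEEEproof}

\section{Positivity of the Weights}

The proof in \cite[App.~F]{RFSK} confines the weights to a positive box by bounding $(1-\tau_z/\tau_p)/\tau_p$ from below. The algorithm, however, uses this expression with $\overline\tau_p=\nu$ in place of $\tau_p$, and it is then negative when $\rho>1$. The following example satisfies all the hypotheses of \cite[Thm.~5]{RFSK}. It shows that the qualification in Theorem~\ref{thm:descent} cannot simply be deleted.

\begin{proposition}\label{prop:example}
Let $n=1$, $m=200$, $A_{i1}=1/6$, $f_x(x)=x^2/2+\ln\cosh x$, $f_{z_i}(z)=z^2/2$ and $\gam^0=\mathbf 1$. For every damping sequence with $\sum_k\theta^k>1/27$, the iteration \eqref{eq:outer} reaches a step at which $\gamma_x^k<-1$. At that step $L_{\gam^k}$ is unbounded below, so $b^k$ does not exist.
\end{proposition}
\begin{IEEEproof} See Appendix~\ref{app:positive}. \end{IEEEproof}

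There is a simple remedy. Define the \emph{safeguarded} iteration by using
\begin{equation}\label{eq:safe}
 \nu_i=\max\{[\Sbf\taubf_x]_i,\ \tau_{z_i}\},\qquad \rho_i=\tau_{z_i}/\nu_i
\end{equation}
in \eqref{eq:grad}. Let $J_+$ be the energy \eqref{eq:J} with the same substitution.

\begin{theorem}\label{thm:safe}
The LSL-BFE $J$ has a unique global minimizer $b^*$, which belongs to a fixed point $(b^*,\gam^*)$.

(a) For every $\gam^0>0$ there is a $\thetabar>0$ such that, if $\theta^k\le\thetabar$ and $\sum_k\theta^k=\infty$, then the safeguarded iteration has positive weights, $J_+(b^k)$ is non-increasing, and $D(b^k\|b^*)\to0$. The safeguard is active for only finitely many $k$.

(b) There is a $J_0>J(b^*)$ such that, if $\gam^0>0$, $J(b^0)\le J_0$ and the damping is as in Theorem~\ref{thm:descent}, then the unmodified iteration has positive weights for all $k$. This covers every $\gam^0$ in a neighborhood of $\gam^*$.
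\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:positive}. \end{IEEEproof}

\section{Relationship to Earlier Proofs}

For the inner loop, \cite[Apps.~D, E]{RFSK} uses the Brascamp--Lieb inequality and bounds the spectrum of a $2N\times2N$ block Jacobian from both sides. Here an integration by parts and a recursion in $\rbf^t$ alone suffice. That recursion is the Douglas--Rachford form of ADMM, and its contraction argument is standard \cite{lions,giselsson}.

For the outer loop, \cite[Apps.~A, F]{RFSK} proves an abstract theorem in a Hilbert space by differentiating the minimizer with respect to the weights. Applying it calls for uniform bounds on a Hessian over densities and for an invariant set of weights. Here the identity \eqref{eq:identity} replaces the calculus, and a sublevel set of $J$ gives a damping threshold that is uniform in $k$.

The comparison of consecutive minimizers adapts the usual descent argument for Bregman proximal gradient methods \cite{bbt}, which has been used in variational inference in \cite{khan,sun}. Transport arguments give uniqueness and convergence for log-concave mean-field approximations in \cite{lacker,arnese}. Lemma~\ref{lem:sharp} combines Talagrand's computation with a known bound on the Stein kernel \cite[Sec.~2]{saumard}. That lemma, and the use of logarithms of variances in Theorem~\ref{thm:global}, were suggested by the improved Poincar\'e inequality behind the (B)-theorem of \cite{cfm}. All the inequalities that we borrow from these works are proved in the appendices.

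\section*{Conclusions}

The convergence guarantee for ADMM-GAMP reduces to a contraction and a relative entropy identity. With the safeguard \eqref{eq:safe}, the method reaches the global minimum of the LSL-BFE from every positive initialization. We have not treated inexact inner loops or the separate curvature recursion for maximum a posteriori estimation in \cite[Thm.~6]{RFSK}. Since \eqref{eq:identity} holds for every feasible belief, it may also help in analyzing a finite number of inner iterations.

\appendices

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

From \eqref{eq:inner}, we have $\ubf^{t+1}./\gam=g(\rbf^t)-\rbf^t$ and $\wbf^{t+1}=\Pbf(2g(\rbf^t)-\rbf^t)$. Subtracting,
\[
 \rbf^{t+1}=\tfrac12\rbf^t+\tfrac12(2\Pbf-\Ibf)\big(2g(\rbf^t)-\rbf^t\big).
\]
In the norm $\|\cdot\|_\gam$, the reflection $2\Pbf-\Ibf$ is an isometry. The componentwise map $\rbf\mapsto2g(\rbf)-\rbf$ is $(1-2\epsilon)$-Lipschitz, because $|2g_\ell'-1|\le1-2\epsilon$. Hence $\rbf^t\mapsto\rbf^{t+1}$ is a contraction with constant $1-\epsilon$. All variables at time $t+1$ are Lipschitz functions of $\rbf^t$, so Banach's fixed point theorem gives the result.

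\section{Proof of Lemmas~\ref{lem:scalar} and~\ref{lem:gap}}\label{app:lemmas}

\emph{Lemma~\ref{lem:scalar}(a).} Let $X\sim p$. Integration by parts gives $\Exp V'(X)=0$ and
\[
 1=\Exp\big[(X-\mu_0)(V'(X)-V'(\mu_0))\big]\in[\kappa\tau_0,\ \kappa'\tau_0].
\]

\emph{Lemma~\ref{lem:scalar}(b).} We follow \cite{talagrand}. Assume that $D(b\|p)<\infty$. We may also assume that $b\ge\delta p$ for some $\delta>0$: replacing $b$ by $(1-\delta)b+\delta p$ does not increase $D(b\|p)$, and the moments converge as $\delta\to0$. The increasing map $T$ with $T(X)\sim b$ is then locally Lipschitz, and $b(T)T'=p$ almost everywhere. Abbreviating $T(X)$ and $T'(X)$ to $T$ and $T'$,
\begin{align}
 D(b\|p)&=\Exp\big[V(T)-V(X)-\ln T'\big]\nonumber\\
 &\ge\Exp\big[V'(X)(T-X)+\tfrac\kappa2(T-X)^2-\ln T'\big]\nonumber\\
 &=\tfrac\kappa2\big[(\mu-\mu_0)^2+\tau+\tau_0-2c\big]+\Exp\,\psi(T'),
 \label{eq:transport}
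\end{align}
where $c\defn\mathrm{cov}(X,T)$. The last step uses $\Exp[V'(X)(T-X)]=\Exp[T'-1]$. This integration by parts is justified by Fubini's theorem, since $T$ is monotone and square integrable. Now use $\psi\ge0$ and $c\le\sqrt{\tau\tau_0}$.

\emph{Lemma~\ref{lem:gap}.} Lemma~\ref{lem:scalar} applies to \eqref{eq:belief} with $\kappa=\alpha+\gamma_\ell$ and $\kappa'=\beta+\gamma_\ell$. So the variance of \eqref{eq:belief} obeys \eqref{eq:var} for every $r_\ell$. Since $g_\ell'$ is $\gamma_\ell$ times this variance, Theorem~\ref{thm:inner} applies.

At the fixed point, \eqref{eq:u} and \eqref{eq:w} give $\widehat\mubf=\wbf\in\Vc$ and $\Pbf(\ubf./\gam)=0$. The latter says that $\ubf\perp\Vc$ in the ordinary inner product. Substituting $\rbf=\widehat\mubf-\ubf./\gam$ into \eqref{eq:belief},
\begin{equation}\label{eq:gibbs}
 \bhat_\ell(x)\propto\exp\big[-f_\ell(x)-u_\ell x-\tfrac12\gamma_\ell(x-\widehat\mu_\ell)^2\big],
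 \qquad \widehat\mubf\in\Vc,\quad \ubf\perp\Vc .
\end{equation}
Therefore
\[
 \sum_\ell D(b_\ell\|\bhat_\ell)
 =L_\gam(b)+\ubf\tran\mubf+\tfrac12\|\mubf-\widehat\mubf\|_\gam^2+\text{const}.
\]
For feasible $b$ we have $\ubf\tran\mubf=0$, and setting $b=\bhat$ shows that the constant is $-L_\gam(\bhat)$. This proves \eqref{eq:identity}. Both inequalities in \eqref{eq:gap} follow from Lemma~\ref{lem:scalar}(b) with $\kappa=\alpha+\gamma_\ell$.

\section{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

We first choose $\thetabar$. We have $\int b_\ell f_\ell\ge\min f_\ell+\alpha\tau_\ell/2$, and the entropy of $b_\ell$ is at most $\frac12\ln(2\pi e\tau_\ell)$. Since $\ln\nu_i-\ln\tau_{z_i}=-\ln\rho_i$, it follows that
\begin{equation}\label{eq:coercive}
 2J(b)\ge\sum_j(\alpha\tau_{x_j}-\ln\tau_{x_j})+\sum_i(\rho_i-\ln\rho_i)+\text{const}.
\end{equation}
Each summand is bounded below and tends to infinity as its argument tends to zero. So $J(b)\le J_0$ keeps every $\tau_{x_j}$ and $\rho_i$ away from zero, and hence also every $\tau_{z_i}=\rho_i\nu_i$. Fix $\delta\in(0,1/\alpha)$ such that $J(b)\le J_0$ implies $\tau_\ell\ge\delta$ for all $\ell$.

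Let $G\ge1/\delta$ bound the components of $\gambar$ on $[\delta,1/\alpha]^N$. Let $M>0$ be a Lipschitz constant of $\nabla H$ on the cube $Q\defn[1/(\beta+G),1/\alpha]^N$, and set
\[
 \thetabar\defn\min\{1/2,\ \alpha^2/(8M)\}.
\]

Now take one step, from $(b,\gam)$ to $(b',\gam')$, with $\gam,\gam'>0$, $J(b)\le J_0$ and $\theta\le\thetabar$. Write $\gambar=\gambar(\taubf)$. By \eqref{eq:var}, $\taubf\in[\delta,1/\alpha]^N$ and $\gamma_\ell\le1/\delta$. Thus the components of $\gam$, $\gambar$ and their convex combination $\gam'$ are at most $G$. By \eqref{eq:var} again, $\taubf,\taubf'\in Q$. As all these variances are at most $1/\alpha$, \eqref{eq:gap} gives
\[
 E\defn L_{\gam'}(b)-L_{\gam'}(b')\ge\frac{\alpha^2}8\|\taubf'-\taubf\|^2 .
\]
Since $\theta L_{\gambar}=L_{\gam'}-(1-\theta)L_\gam$ and $b$ minimizes $L_\gam$, we have $L_{\gambar}(b')-L_{\gambar}(b)\le-E/\theta$. Taylor's bound for $H$ on $Q$ then yields
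\begin{equation}\label{eq:descent}
 J(b')-J(b)\le L_{\gambar}(b')-L_{\gambar}(b)+\frac M2\|\taubf'-\taubf\|^2
 \le-\frac E\theta+\frac{4M}{\alpha^2}E\le-\frac E{2\theta}\le0 .
\end{equation}
In particular $J(b')\le J_0$, and the theorem follows by induction.

\section{Proof of Lemma~\ref{lem:sharp} and Theorem~\ref{thm:global}}\label{app:global}

\emph{Lemma~\ref{lem:sharp}.} We continue from \eqref{eq:transport}, with the same reduction to $b\ge\delta p$. Define the Stein kernel
\[
 \omega(x)\defn\frac1{p(x)}\int_x^\infty(y-\mu_0)\,p(y)\,dy .
\]
The functions $y-\mu_0$ and $V'(y)-\kappa(y-\mu_0)$ are non-decreasing and have mean zero under $p$. Their integrals against $p$ over $[x,\infty)$ are therefore nonnegative. These integrals equal $\omega p$ and $(1-\kappa\omega)p$, so $0\le\kappa\omega\le1$. Integration by parts gives $\Exp\,\omega(X)=\tau_0$ and $\Exp[\omega(X)T']=c$. By Jensen's inequality,
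\[
 \Exp\,\psi(T')\ge\kappa\,\Exp[\omega(X)\psi(T')]\ge\kappa\tau_0\,\psi(c/\tau_0).
\]
Inserting this in \eqref{eq:transport} gives
\[
 D(b\|p)\ge\tfrac\kappa2\big[(\mu-\mu_0)^2+\tau-\tau_0-\tau_0\ln(c^2/\tau_0^2)\big],
\]
and $c^2\le\tau\tau_0$ finishes the proof.

\emph{Theorem~\ref{thm:global}(a).} By \eqref{eq:grad} and Lemma~\ref{lem:scalar}(a),
\begin{equation}\label{eq:rho}
 \rho_i^*=\gamma_{z_i}^*\tau_{z_i}^*\le\frac{\gamma_{z_i}^*}{\alpha+\gamma_{z_i}^*}<1 .
\end{equation}
Put $\xi_\ell\defn\ln(\tau_\ell/\tau_\ell^*)$. Using $\rho_i-\rho_i^*\ge\rho_i^*\ln(\rho_i/\rho_i^*)$ and then the concavity of the logarithm,
\[
 \rho_i-\rho_i^*+\ln\frac{\nu_i}{\nu_i^*}
 \ \ge\ \rho_i^*\xi_{z_i}+(1-\rho_i^*)\ln\frac{\nu_i}{\nu_i^*}
 \ \ge\ \rho_i^*\xi_{z_i}+(1-\rho_i^*)\sum_j\frac{S_{ij}\tau_{x_j}^*}{\nu_i^*}\,\xi_{x_j}.
\]
By \eqref{eq:grad}, the sum over $i$ reads $H(\taubf)-H(\taubf^*)\ge\frac12\sum_\ell\gamma_\ell^*\tau_\ell^*\xi_\ell$. Together with \eqref{eq:identity} and $J(b)=L_{\gam^*}(b)+H(\taubf)-\frac12\sum_\ell\gamma_\ell^*\tau_\ell$, this gives
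\[
 J(b)-J(b^*)\ge\sum_\ell\Big\{D(b_\ell\|b_\ell^*)
 -\frac{\gamma_\ell^*}2\big[(\mu_\ell-\mu_\ell^*)^2+\tau_\ell^*\psi(\tau_\ell/\tau_\ell^*)\big]\Big\}.
\]
Lemma~\ref{lem:sharp} with $\kappa=\alpha+\gamma_\ell^*$ now proves \eqref{eq:global}.

\emph{Theorem~\ref{thm:global}(b).} Write \eqref{eq:gibbs} as
\[
 b_\ell^k(x)\propto\exp\big[-f_\ell(x)+\eta_\ell^kx-\tfrac12\gamma_\ell^kx^2\big],
 \qquad \etabf^k\defn\gam^k.\mubf^k-\ubf^k .
\]
By Appendix~\ref{app:descent}, $0<\gamma_\ell^k\le G$, $\taubf^k\in Q$ and $J(b^k)\le J_0$. The entropy bound and Jensen's inequality then bound $\sum_\ell f_\ell(\mu_\ell^k)$ from above, so $\mubf^k$ is bounded. The identity $\Exp V'(X)=0$ gives $\eta_\ell^k=\int b_\ell^kf_\ell'+\gamma_\ell^k\mu_\ell^k$, which is bounded because $f_\ell'$ is Lipschitz. Thus the parameters $(\etabf^k,\gam^k)$ lie in a compact box on which $\gam\ge0$.

The log-partition function of this exponential family is smooth where all $\gamma_\ell>-\alpha$. Its Hessian is the covariance of the statistics $(x_\ell,-x_\ell^2/2)$, and so is uniformly positive definite on the box. The relative entropy between two members is the remainder in the first-order Taylor expansion of this function. Hence $D(b^k\|b^{k+1})\ge c_1\|\gam^{k+1}-\gam^k\|^2$ for some $c_1>0$. By \eqref{eq:descent} and \eqref{eq:gap}, there is a $c_2>0$ with
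\[
 J(b^k)-J(b^{k+1})\ge c_2\,\theta^k\,\|\gambar(\taubf^k)-\gam^k\|^2\qquad\text{for all }k.
\]
The left side is summable, because $J$ is bounded below by \eqref{eq:coercive}. As $\sum_k\theta^k=\infty$, there is a subsequence along which $\gambar(\taubf^k)-\gam^k\to0$ and the parameters converge. Let $b^*$ be the belief with the limiting parameters.

The moments and $J$ are continuous in the parameters. So $\gam^*=\gambar(\taubf^*)$, and $b^*$ satisfies \eqref{eq:gibbs}. Then \eqref{eq:rho} holds, and \eqref{eq:grad} gives $\gam^*>0$ because $\Abf$ has no zero column. Since \eqref{eq:gibbs} implies \eqref{eq:gap}, the pair $(b^*,\gam^*)$ is a fixed point. By monotonicity, $J(b^k)\to J(b^*)$ along the whole sequence. Now \eqref{eq:global} gives $D(b^k\|b^*)\to0$, and Lemma~\ref{lem:scalar}(b) gives convergence of the means and variances.

\section{Proof of Proposition~\ref{prop:example} and Theorem~\ref{thm:safe}}\label{app:positive}

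\emph{Proposition~\ref{prop:example}.} Here $\alpha=1$ and $\beta=2$. Suppose that $-1\le\gamma_x\le1$ and $0<\gamma_{z_i}\le5$. The even densities $\bhat_\ell\propto\exp[-f_\ell(x)-\gamma_\ell x^2/2]$ satisfy \eqref{eq:gibbs} with $\ubf=\widehat\mubf=0$, so \eqref{eq:identity} holds. Each of its summands is positive unless $b_\ell=\bhat_\ell$. This is immediate if $\gamma_\ell\le0$, and it follows from Lemma~\ref{lem:scalar}(b) otherwise. So $\bhat$ is the unique minimizer.

Its variance $\tau_x$ decreases with $\gamma_x$, having derivative $-\frac12\mathrm{var}(x^2)$. At $\gamma_x=1$ it is at least $1/3$, by \eqref{eq:var}. At $\gamma_x=-1$ the density is $1/(\pi\cosh x)$, whose variance is $\pi^2/4<3$. Thus $\nu_i=\tau_x/36\in[1/108,1/12]$. Also $\tau_{z_i}=1/(1+\gamma_{z_i})\ge1/6$, so $\rho_i\ge2$. By \eqref{eq:grad},
\[
 0<\overline\gamma_{z_i}\le108,\qquad
 \overline\gamma_x-\gamma_x\le-\tfrac{200}3+1<-54 .
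\]
Let $t_k\defn\sum_{j<k}\theta^j$. Unless $\gamma_x$ has already fallen below $-1$, induction gives
\[
 0<\gamma_{z_i}^k\le1+108\,t_k,\qquad \gamma_x^k\le1-54\,t_k
\]
up to and including the first $k$ with $t_k>1/27$. At that $k$ we have $\gamma_x^k<-1$.

Finally, let $\gamma_x<-1$, fix a centered $b_z$, and take $b_x=\mathcal N(0,s)$. This belief is feasible, and $L_\gam(b)=\frac12(1+\gamma_x)s+O(\sqrt s)\to-\infty$ as $s\to\infty$.

\emph{Theorem~\ref{thm:safe}(a).} Under \eqref{eq:safe}, the $i$th term of $2H$ becomes $1+\ln\tau_{z_i}$ where $\tau_{z_i}\ge[\Sbf\taubf_x]_i$, and is unchanged elsewhere. The values and gradients agree on the boundary. So the modified $H$ is continuously differentiable, and $2\nabla H$ is still given by \eqref{eq:grad}, which is locally Lipschitz. Now $\rho_i\le1$, so $\gambar\ge0$ and $\gam^{k+1}\ge(1-\theta^k)\gam^k>0$ when $\theta^k\le\frac12$.

Beyond this gradient formula and $\rho_i=\tau_{z_i}/\nu_i$, Appendices~\ref{app:descent} and~\ref{app:global} use only two properties of $\nubf$: that $\nubf\ge\Sbf\taubf_x$ everywhere, and that equality holds at $\taubf^*$. The first is clear from \eqref{eq:safe}, and the second follows from \eqref{eq:rho}. So Theorems~\ref{thm:descent} and~\ref{thm:global} hold for the safeguarded iteration and $J_+$.

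The limit has $\taubf_z^*<\Sbf\taubf_x^*$, so the safeguard is inactive near $\taubf^*$, and hence for all large $k$. The limit is thus also a fixed point of the unmodified iteration. By Theorem~\ref{thm:global}(a), it is the unique global minimizer of $J$. This also proves the first sentence of the theorem.

\emph{Theorem~\ref{thm:safe}(b).} By \eqref{eq:global} and Lemma~\ref{lem:scalar}(b), we can choose $J_0>J(b^*)$ so that $J(b)\le J_0$ forces $\taubf$ close enough to $\taubf^*$ that $\gambar(\taubf)>0$. If $\gam^k>0$ and $J(b^k)\le J_0$, then $\gam^{k+1}>0$, and Theorem~\ref{thm:descent} gives $J(b^{k+1})\le J_0$. Induction proves positivity.

For the last claim, $L_{\gam^0}(b^0)\le L_{\gam^0}(b^*)$ gives
\[
 0\le L_{\gam^*}(b^0)-L_{\gam^*}(b^*)\le\tfrac12(\gam^*-\gam^0)\tran(\taubf^0-\taubf^*).
\]
By \eqref{eq:var}, the right side tends to zero as $\gam^0\to\gam^*$. Then $\taubf^0\to\taubf^*$ by \eqref{eq:gap}, and hence $J(b^0)\to J(b^*)<J_0$.

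\end{document}
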